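\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\trans}{^{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
\LARGE A $\log\log n$ Threshold for Inference on a Treatment Effect in Stratified Logistic Regression
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
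\end{center}

\begin{abstract}
Bias corrections for logistic regression with $n$ observations and $p$ nuisance coefficients typically leave an error that is a power of $p/n$. We ask how small this error can be. We study the log odds ratio of a binary treatment when each stratum has its own $r$ coefficients. The covariates are arbitrary and deterministic, the linear predictors are bounded, and treatments are assigned independently with unknown probabilities bounded away from zero and one. For fixed $r$ and strata of equal size, the worst-case error that persists as the number of strata grows is doubly exponentially small: it is $\exp\{-2^{(1+o(1))n/p}\}$ as $n/p\to\infty$. When $r$ is at most a power of $\log n$ and $p=o(n/\log\log n)$, we construct an asymptotically normal estimator whose asymptotic variance is at most the semiparametric efficiency bound. Up to logarithmic factors, its bias is $\mathcal{O}(n^{-1})$ and its one-sided confidence bounds have coverage error $\mathcal{O}(n^{-1/2})$. The order $n/\log\log n$ cannot be improved, even in a randomized trial. For equal strata of size $o(\log n)$ and unknown treatment probabilities, we also find the constant: the worst-case minimax risk jumps from $n^{-1/2+o(1)}$ to $n^{-o(1)}$ at $p=n/\log_2\log n$. The main step bounds the information lost by high-order orthogonalization by counting sign patterns of polynomials.
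\end{abstract}

\section{Introduction}
\label{sec:intro}

Logistic regression is the standard way to adjust the effect of a treatment on a binary outcome for covariates. We consider $N$ strata, such as clinical centers or individuals followed over time. Unit $t\in[m_b]\equiv\{1,\ldots,m_b\}$ of stratum $b\in[N]$ has a treatment $A_{bt}\in\{0,1\}$ and a response
\begin{equation}\label{eqn:model}
Y_{bt}\mid A_{bt}\sim\text{Bernoulli}\{g(\theta A_{bt}+z_{bt}\trans\gamma_b)\}\quad\text{with}\quad g(x)\equiv\frac{e^x}{1+e^x}.
\end{equation}
Here $z_{bt}\in\real^r$ is an observed deterministic covariate, $\gamma_b\in\real^r$ is a nuisance parameter, and $\theta$ is the target. There are $n=\sum_b m_b$ observations and $p=Nr$ nuisance coefficients. With $N=1$, \eqref{eqn:model} is an ordinary logistic regression.

When $p$ is large, the main obstacle to inference is bias. \citet{zhang2024} stress that bias is especially harmful for the one-sided statements made in clinical trials. For deterministic designs with response variances bounded below and $p^2\log(n)/n\to0$, they bound the bias of the Maximum Likelihood Estimator (MLE) by $\mathcal{O}(p/n)$, and that of an indirect inference correction by $\mathcal{O}\{(p/n)^{3/2}\}$. Larger dimensions have been reached under distributional assumptions on the covariates. \citet{lin2024} allow $p$ almost as large as $n^{2/3}$ with the jackknife. \citet{sur2019} and \citet{chen2024} allow $p\asymp n$ for Gaussian or Gaussian-like covariates, which excludes stratified designs.

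Stratified designs are the classical hard case \citep{neyman1948}. If the nuisance parameters are intercepts, conditioning removes them exactly \citep{andersen1970}. \citet{bonhomme2012} and \citet{dano2025} study exact elimination in more general models. When it is unavailable, one reduces the bias as a function of the stratum size $m$. First-order corrections require $N=o(m^3)$ \citep{sartori2003,hahn2004}. Corrections of any fixed order \citep{waterman1996,dhaene2015,bonhomme2024} still require $m$ to grow like a power of $N$. \citet{dhaene2023} iterate a correction indefinitely, and \citet{beyhum2026} obtain a bias that is exponentially small in $m$ for average effects. An exponential rate, the fastest general one that we know of, calls for about $\log n$ observations per stratum.

\subsection{Problem formulation}
\label{sec:intro:problem}

The step from $p/n$ to $(p/n)^{3/2}$ in \citet{zhang2024} raises two questions. What is the smallest error, as a function of $p/n$, that any method can leave? How large can $p$ be before accurate one-sided inference at the root-$n$ scale becomes impossible?

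A natural guess for the second answer is $n/\log n$. Within a stratum with covariate matrix $Z$, the statistic $Z\trans Y$ is sufficient for $\gamma$. For continuous covariates it typically determines $Y$, so exact conditioning leaves no information. One can condition on a blurred version instead, in the spirit of \citet{barber2022}. Heuristically, a polynomially small bias then requires revealing about $r\log n$ of the $m$ bits in $Y$.

This guess is wrong by an exponential factor, provided that each unit could have received either treatment and $r$ is not too large. About $\log\log n$ observations per nuisance coefficient suffice for all covariates, and are necessary for some.

\subsection{Main results and contributions}
\label{sec:intro:contributions}

Our construction starts from an estimating function that annihilates all polynomials of degree $k$ in $Z\trans Y$. This is the orthogonality requirement of projected scores \citep{waterman1996,bonhomme2024}, but we let $k$ be far larger than $m$. The bias is then of order $e^{-k}$, so $k\asymp m+\log n$ is enough. The difficulty is to show that any information about $\theta$ survives so many constraints. We prove that they reveal only about $r\log k$ bits of $Y$, and that so few bits cannot predict the interaction between $Y$ and a random treatment vector. This is the source of the second logarithm.

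Assuming bounded linear predictors and independent treatments with probabilities bounded away from zero and one, we obtain the following results.
\begin{itemize}
\item Suppose that $r$ is at most a power of $\log n$ and $p=o(n/\log\log n)$. For arbitrary covariates and stratum sizes, we construct an asymptotically normal estimator whose asymptotic variance is at most the semiparametric bound. Up to logarithmic factors, its bias is $\mathcal{O}(n^{-1})$ and its one-sided coverage error is $\mathcal{O}(n^{-1/2})$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item For fixed $r$ and equal strata, the worst-case error that no number of strata can remove is $\exp\{-2^{(1+o(1))n/p}\}$. For equal strata of size $o(\log n)$, the minimax risk has a sharp transition at $p=n/\log_2\log n$ (Theorem~\ref{thm:threshold}).
\item The order $n/\log\log n$ remains a barrier when treatments are assigned by fair coin flips. Some randomness in the treatment is essential: for certain deterministic assignments, the stratum size must be at least a power of $\log n$ (Theorem~\ref{thm:limits}).
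\end{itemize}
The $\log\log n$ rate uses the stratification. For an unstructured design ($N=1$), our results give only the range $p=o(n/\log^6n)$, again with arbitrary covariates.

\subsection{Organization and notations}
\label{sec:intro:notation}

Section~\ref{sec:stratum} studies a single stratum. Section~\ref{sec:inference} combines the strata into a two-step procedure, Section~\ref{sec:limits} gives the matching limits, and Section~\ref{sec:discussion} lists open questions. All proofs are in the Supplementary Materials.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $B$ and $\kappa$ in Assumptions~\ref{as:bounded} and \ref{as:overlap}. We write $\Phi$ for the standard normal distribution function and $\TV$ for the total variation distance. The norm of a matrix is its largest absolute row sum. All priors have finite support.

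\section{Methodology within a single stratum}
\label{sec:stratum}

\begin{Assumption}\label{as:bounded}
For a known $B>0$, we have $|\theta|\le B$ and $|z_{bt}\trans\gamma_b|\le B$ for all $b,t$.
\end{Assumption}

\begin{Assumption}\label{as:overlap}
The pairs $(A_{bt},Y_{bt})$ are independent. For a known $\kappa\in(0,1/2)$, the probabilities $\pi_{bt}\equiv\Pr(A_{bt}=1)$ lie in $[\kappa,1-\kappa]$.
\end{Assumption}

Assumption~\ref{as:bounded} corresponds to the variance condition in Assumption~2(v) of \citet{zhang2024}. We need no condition on the moments, eigenvalues or leverages of the design. Assumption~\ref{as:overlap} is the usual overlap condition, and has no counterpart in their paper. The $\pi_{bt}$ are unknown and follow no model, so they may depend on the covariates and on $\gamma_b$ in any way.

In the rest of this section we drop the index $b$. We fix integers $k\ge1$ and $m\ge r\ge1$, and a set of at most $2m$ units from one stratum, with covariate matrix $Z$ and data vectors $A$ and $Y$. The nuisance parameter is $\xi=(\eta,\pi)$ with $\eta=Z\gamma$. It ranges over the compact set $\Xi$ allowed by the two assumptions. We write $P_{\theta,\xi}$ for the law of $(A,Y)$.

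Each cell probability $P_t(a,y)\equiv\Pr(A_t=a,Y_t=y)$ is at least $c_0\equiv\kappa g(-2B)<1/4$. Define
\begin{equation}\label{eqn:information}
i_t\equiv\bigg\{\sum_{a,y\in\{0,1\}}\frac{1}{P_t(a,y)}\bigg\}^{-1}\in[c_0/4,\,1/16],\qquad \cI(\theta,\xi)\equiv\sum_t i_t,
\end{equation}
and let $\cI_n$ be the sum of the $i_t$ over all $n$ units of all strata. The variance $1/\cI_n$ is our benchmark. It is the semiparametric efficiency bound for $\theta$ when the covariate effect is left unspecified \citep[see][]{tchetgen2010}. It is also the Cram\'er--Rao bound when each stratum is a $2\times2$ table, so it cannot be improved for all designs at once. For particular covariates the Cram\'er--Rao bound can be smaller, and we do not claim to attain that.

Up to centering, the score for $\theta$ is $A\trans Y$. Our key result says that simple functions of $Z\trans Y$ cannot predict it. We say that a function $h$ of the response vector has \emph{level degree at most $k$} if, for every $u\in\real$, there is a polynomial $q$ on $\real^r$ of degree at most $k$ such that
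\[
\{y:h(y)>u\}=\{y:q(Z\trans y)>0\}.
\]
For $L>0$, put $\mathcal{E}\equiv L\sqrt{r\log(2mk)}+m^2/L^2$.

\begin{Proposition}\label{prop:key}
For each treatment vector $a$, let $h_a$ have level degree at most $k$. Then, for all $|\theta|\le B$, $\xi\in\Xi$ and $L>0$,
\[
\E_{\theta,\xi}\min\big[\{A\trans Y-h_A(Y)\}^2,\,L^2\big]\ \ge\ \cI(\theta,\xi)-C\mathcal{E}.
\]
\end{Proposition}

The degree enters only through its logarithm, and the coefficients of the polynomials do not enter at all. If $r\log(2mk)=o(m)$, a suitable $L$ makes $\mathcal{E}=o(m)$.

We now define the estimating function. Let $\mathcal{F}_\theta$ be the set of functions $f(a,y)$ with $|f|\le L$ and
\begin{equation}\label{eqn:constraints}
\sum_y f(a,y)\,e^{\theta a\trans y}\,q(Z\trans y)=0\quad\text{for all $a$ and all polynomials $q$ of degree at most $k$.}
\end{equation}
This set is compact and convex, and contains zero. Let $f_\theta$ solve the convex program
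\begin{equation}\label{eqn:program}
\max_{f\in\mathcal{F}_\theta}\ \min_{\xi\in\Xi}\ \big\{\E_{\theta,\xi}(2fA\trans Y-f^2)-\cI(\theta,\xi)\big\}.
\end{equation}
The function $f_\theta$ does not involve any estimate of $\gamma$ or $\pi$.

\begin{Proposition}\label{prop:score}
Let $k\ge41Bm$ and $|\theta|\le B$. For every $\xi\in\Xi$,
\begin{align}
|\E_{\theta,\xi}(f_\theta\mid A)|&\le Le^{-k},\label{eqn:bias}\\
\E_{\theta,\xi}(2f_\theta A\trans Y-f_\theta^2)&\ge\cI(\theta,\xi)-C\mathcal{E}-Ce^{-k}L(L+m).\label{eqn:efficiency}
\end{align}
\end{Proposition}

An estimating function with slope $D$ and variance $V$ has information $D^2/V\ge2D-V$. Hence \eqref{eqn:efficiency} says that $f_\theta$ keeps nearly the benchmark information, at every value of the nuisance parameter.

We also need to distinguish distant values of $\theta$. Let $\sep(\theta_0,\theta_1)$ be the infimum of $\TV(Q_0,Q_1)$, where $Q_j$ ranges over mixtures of $\{P_{\theta_j,\xi}:\xi\in\Xi\}$.

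\begin{Proposition}\label{prop:separation}
Let $k\ge41Bm$, and let $\theta_0,\theta_1\in[-B,B]$ satisfy $\delta\equiv\theta_1-\theta_0\ge Ce^{-k}$.
\begin{enumerate}
\item[(i)] If there are between $m$ and $2m$ units and $r\log(2mk)\le cm$, then $\sep(\theta_0,\theta_1)\ge c\min(1,\delta\sqrt m)$.
\item[(ii)] If there are exactly $m$ units and $4ekm/r<2^{m/r}$, then $\sep(\theta_0,\theta_1)\ge c^m\delta$.
\end{enumerate}
\end{Proposition}

Part (i) gives the parametric scale. Part (ii) has a worse factor but allows an almost maximal degree, which yields the constant in the threshold.

\section{Accurate inference with many strata}
\label{sec:inference}

\subsection{A preliminary estimator}

By the minimax theorem, for each stratum $b$ and each pair $\theta_0<\theta_1$ there is a function $\phi_b$ of the stratum's data, with values in an interval of length one, such that
\begin{equation}\label{eqn:test}
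\sup_\xi\E_{\theta_0,\xi}\phi_b\le-\tfrac12\sep_b(\theta_0,\theta_1),\qquad
\inf_\xi\E_{\theta_1,\xi}\phi_b\ge\tfrac12\sep_b(\theta_0,\theta_1).
\end{equation}
Algorithm~\ref{algo:pilot} turns these tests into an estimator, following \citet{lecam1973} and \citet{birge1983}.

\begin{algorithm}[ht]
\caption{Preliminary estimation by pairwise tests}
\label{algo:pilot}
\begin{algorithmic}[1]
\REQUIRE a collection of $N'$ strata and a resolution $\delta>0$
\STATE Let $\mathcal{G}\equiv n^{-3}\mathbb{Z}\cap[-B,B]$.
\STATE Compare every pair $\theta_0,\theta_1\in\mathcal{G}$ with $\theta_1-\theta_0\ge\delta$. The point $\theta_1$ wins if $\sum_b\phi_b>0$, and $\theta_0$ wins otherwise.
\STATE Output the smallest point $\wt\theta$ that loses no comparison, or $\wt\theta=0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{Proposition}\label{prop:pilot}
Suppose that Assumptions~\ref{as:bounded} and \ref{as:overlap} hold, and that each of the $N'$ strata has $\sep_b(\theta_0,\theta_1)\ge\sqrt{20\log(n)/N'}$ whenever $\theta_1-\theta_0\ge\delta$. Then $\Pr(|\wt\theta-\theta|>\delta+n^{-3})\le Cn^{-2}$.
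\end{Proposition}

\subsection{The bias corrected estimator}

Suppose first that $m\le m_b\le2m$ for all $b$. Set
\[
\rho\equiv\frac{r\log(m+\log n)}{m},\qquad \lambda\equiv\min(\rho^{-1/6},\log\log n),
\]
\[
L\equiv\lambda\sqrt m,\qquad k\equiv\lceil41Bm+10\log n\rceil .
\]
Algorithm~\ref{algo:main} takes one Newton step from the preliminary estimator. A small random fraction of each stratum is held out, only to center the estimate of the slope. The constant $C_1$ is sufficiently large, depending on $B$ and $\kappa$.

\begin{algorithm}[ht]
\caption{The two-step estimator and its standard error}
\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE the data and the constants $B,\kappa$
\STATE Compute $\wt\theta$ by Algorithm~\ref{algo:pilot} from the first $N_0\equiv\lceil N/\lambda\rceil$ strata, with $\delta=C_1\sqrt{\log(n)/(N_0m)}$.
\STATE For each $b>N_0$, draw independent $H_{bt}\sim\text{Bernoulli}(1/\lambda)$, $t\in[m_b]$.
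\STATE Solve \eqref{eqn:program} at $\wt\theta$ for the units $\{t:H_{bt}=0\}$ of stratum $b$. Let $f_b$ be the solution evaluated at their data, and let $R_b\equiv\sum_{t\in[m_b]}(1-\lambda H_{bt})A_{bt}Y_{bt}$.
\STATE Let $\wh D\equiv\sum_{b>N_0}f_bR_b$ and $\wh V\equiv\sum_{b>N_0}f_b^2$.
\STATE If $\wh D>0$, output $\wh\theta\equiv\wt\theta+\sum_{b>N_0}f_b/\wh D$, clipped to $[-B-1,B+1]$, and $\wh s\equiv\wh V^{1/2}/\wh D$. Otherwise output $(\wh\theta,\wh s)=(\wt\theta,1)$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
There are $\rho_0>0$ and $n_0$, depending only on $B$ and $\kappa$, with the following property. Suppose that Assumptions~\ref{as:bounded} and \ref{as:overlap} hold, $m\le m_b\le2m$ for all $b$, $\rho\le\rho_0$, $N\ge\log^5n$ and $n\ge n_0$. Then, for all covariates and parameters,
\begin{align}
\sup_{x\in\real}\bigg|\Pr\bigg(\frac{\wh\theta-\theta}{\wh s}\le x\bigg)-\Phi(x)\bigg|&\le\frac{C\log^2n}{\sqrt N},\label{eqn:BE}\\
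\Pr\big\{\wh s^{\,2}>(1+C/\lambda)/\cI_n\big\}&\le Cn^{-2},\label{eqn:se}\\
|\E\wh\theta-\theta|&\le\frac{C\log^2n}{\sqrt{nN}}.\label{eqn:finalbias}
\end{align}
\end{Theorem}

Inequality \eqref{eqn:BE} bounds the coverage error of the one-sided interval $[\wh\theta-\Phi^{-1}(1-\alpha)\wh s,\infty)$ at every level $\alpha$. Since $\cI_n\asymp n$, \eqref{eqn:se} gives the root-$n$ rate when $\rho$ is a small constant, and the benchmark variance when $\rho\to0$. Large strata can be split and small ones discarded, which leads to the following statement.

\begin{Corollary}\label{cor:main}
Suppose that Assumptions~\ref{as:bounded} and \ref{as:overlap} hold, and that either
\begin{enumerate}
\item[(i)] $r\le\log^Kn$ for a fixed $K\ge0$, $p=o(n/\log\log n)$, and the stratum sizes are arbitrary; or
\item[(ii)] $N=1$ and $p=o(n/\log^6n)$.
\end{enumerate}
Then there are statistics $(\wh\theta,\wh s)$ such that $(\wh\theta-\theta)/\wh s$ converges in distribution to $\mathcal{N}(0,1)$ and $\wh s^{\,2}\cI_n\le1+o_P(1)$, uniformly over covariates and parameters. In case (i), the error of the normal approximation is $\mathcal{O}(n^{-1/2}\log^{(K+5)/2}n)$ and the bias is $\mathcal{O}(n^{-1}\log^{(K+5)/2}n)$.
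\end{Corollary}

\begin{Remark}
Covariates whose coefficients are shared across strata can be included in $z_{bt}$. This increases $r$ but leaves $\cI_n$ unchanged. Case (i) also covers covariate effects that are piecewise polynomials, of fixed degree in a fixed number of variables, on any known partition into $o(n/\log\log n)$ cells.
\end{Remark}

\section{The limits of bias correction}
\label{sec:limits}

In this section all strata have size $m\ge r$, and $\ell\equiv m/r=n/p$ is the number of observations per nuisance coefficient. The worst-case minimax risk is
\[
\cR\equiv\sup_{(z_{bt})}\ \inf_{\wh\theta}\ \sup_{\theta,(\gamma_b),(\pi_{bt})}\E|\wh\theta-\theta|,
\]
where the parameters satisfy Assumptions~\ref{as:bounded} and \ref{as:overlap}.

\begin{Theorem}\label{thm:threshold}
For $n\ge3$,
\begin{equation}\label{eqn:lower}
\cR\ \ge\ \max\big\{cn^{-1/2},\ \exp(-C\ell2^\ell)\big\}.
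\end{equation}
If in addition $2^\ell\ge C\ell m$, then
\begin{equation}\label{eqn:upper}
\cR\ \le\ C^m\sqrt{\frac{\log n}{n}}+C\exp\Big(-\frac{2^\ell}{12\ell}\Big).
\end{equation}
In particular, if $m=o(\log n)$, then for every fixed $\epsilon>0$,
\[
\cR=\begin{cases}n^{-1/2+o(1)}&\text{if }n/p\ge(1+\epsilon)\log_2\log n,\\[2pt]
n^{-o(1)}&\text{if }n/p\le(1-\epsilon)\log_2\log n.\end{cases}
\]
\end{Theorem}

Theorem~\ref{thm:threshold} answers the first question of Section~\ref{sec:intro:problem}. Fix $r$, let $N\to\infty$, and then let $\ell\to\infty$. Both bounds become $\exp\{-2^{(1+o(1))\ell}\}$. Roughly, each additional observation per coefficient squares the error that cannot be removed.

The last result shows what changes when the treatment mechanism is known, or is not random.

\begin{Theorem}\label{thm:limits}
Suppose that Assumption~\ref{as:bounded} holds and that the units are independent.
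\begin{enumerate}
\item[(i)] If it is known that all $\pi_{bt}=1/2$, there are covariates for which the minimax risk is at least $\exp(-C\ell3^\ell)$. This bound is $n^{-o(1)}$ when $n/p\le(1-\epsilon)\log_3\log n$.
\item[(ii)] If it is known that all $\pi_{bt}=1/2$, and if $r\ge2$ and $n/p\le K\log\log n$ for a fixed $K$, there are covariates for which every estimator sequence satisfies
\[
\liminf_{n\to\infty}\ \sup_{\theta,(\gamma_b)}\Pr\big(\cI_n^{1/2}|\wh\theta-\theta|>1\big)>2\Phi(-1).
\]
\item[(iii)] Let $r=1$, let $m$ be even, and let a fixed half of each stratum be treated. There are covariates for which the Cram\'er--Rao bound for $\theta$ is of order $1/n$, but the minimax risk is at least $\exp(-Cm^2\log m)$.
\end{enumerate}
\end{Theorem}

By part (ii) and Corollary~\ref{cor:main}, when $2\le r\le\log^Kn$ the benchmark variance is attainable for all covariates if and only if $p=o(n/\log\log n)$. By part (iii), without overlap root-$n$ estimation can require $m\ge c\sqrt{\log n/\log\log n}$.

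\section{Discussion}
\label{sec:discussion}

For a treatment with overlap in a stratified logistic regression with bounded linear predictors, the powers of $p/n$ left by standard bias corrections are very far from the true limit. With few covariates per stratum, the limit is doubly exponential and the critical dimension has order $n/\log\log n$.

Three questions remain open. First, Theorem~\ref{thm:main} needs about $\log(r+\log n)$ observations per coefficient. We do not know whether the dependence on $r$ can be removed, and hence whether the $\log\log n$ threshold extends to unstructured designs. Second, for fair coin flips and $m=o(\log n)$, our bounds place the transition between $n/p=\log_3\log n$ and $n/p=\log_2\log n$ without locating it. Third, we make no claim about performance at moderate sample sizes. Program \eqref{eqn:program} has at most $16^m$ variables, a power of $\log n$ when $m=\mathcal{O}(\log\log n)$, but its constraints can be badly conditioned and our constants are not optimized. A stable implementation would be valuable.

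\appendix
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Two published results and two lemmas}

\emph{Sign patterns} \citep[Theorem~3]{warren1968}. If $J\ge r$, then $J$ real polynomials of degree at most $k$ on $\real^r$ take at most $(4ekJ/r)^r$ sign vectors in $\{-1,1\}^J$. On a finite set of points, the same bound holds for the vectors $(\ind\{q_j>0\})_{j\in[J]}$, as one sees by subtracting a small positive constant from each polynomial $q_j$.

\emph{Minimax theorem} \citep{fan1953}. Let $\mathcal{F}$ be a compact convex subset of a Euclidean space and let $\mathcal{V}$ be convex. If $\Psi(f,\nu)$ is continuous and concave in $f$ and affine in $\nu$, then $\max_f\inf_\nu\Psi=\inf_\nu\max_f\Psi$. To obtain \eqref{eqn:test}, apply this to $\E_{Q_1}\phi-\E_{Q_0}\phi$ over $0\le\phi\le1$ and subtract a constant from the maximizer.

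The next two lemmas use the setting of Section~\ref{sec:stratum}.

\begin{Lemma}\label{lem:taylor}
Let $k\ge41Bm$, and let $Q$ be a mixture of $\{P_{\theta,\xi}:\xi\in\Xi\}$. There are polynomials $F_a$ of degree at most $k$ such that $\wt Q(a,y)\equiv e^{\theta a\trans y}F_a(Z\trans y)$ satisfies $|\wt Q/Q-1|\le e^{-k}$ everywhere. In particular, $F_a(Z\trans y)>0$.
\end{Lemma}

\begin{proof}
By linearity it suffices to take $Q=P_{\theta,\xi}$. This law equals $e^{\theta a\trans y}e^{x}$ times a positive function of $a$, where $x=\gamma\trans Z\trans y$ and $|x|\le x_0\equiv2Bm$. Replace $e^x$ by its Taylor polynomial of degree $k$. Since $k\ge e^3x_0$, the relative error is at most
$e^{2x_0}\{ex_0/(k+1)\}^{k+1}\le e^{2x_0-2k}\le e^{-k}$.
\end{proof}

For a function $\phi$ on $\{0,1\}^2$, write $\nabla\phi\equiv\phi(1,1)-\phi(1,0)-\phi(0,1)+\phi(0,0)$. Define
\[
s_t(a,y)\equiv\frac{i_t(2a-1)(2y-1)}{P_t(a,y)},\qquad S\equiv\sum_ts_t(A_t,Y_t).
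\]
Then $|s_t|\le1$, $\E(s_t\phi)=i_t\nabla\phi$, and $\nabla s_t=1$ by \eqref{eqn:information}. Therefore
\begin{equation}\label{eqn:Smoments}
\E S=0,\qquad \E S^2=\cI(\theta,\xi),\qquad \E S^4\le Cm^2 .
\end{equation}
Since $\nabla(ay-s_t)=0$, the function $ay-s_t(a,y)$ is additive in $a$ and $y$. Its coefficient on $y$ is $\beta_t\equiv s_t(0,0)-s_t(0,1)\in[0,1]$. Hence, for some function $\alpha$,
\begin{equation}\label{eqn:decomposition}
A\trans Y=S+\alpha(A)+\beta\trans Y .
\end{equation}

The following lemma is in the spirit of communication lower bounds for estimating correlations \citep{hadar2019}, and its proof uses Maurey's sampling argument. We shall combine it with Warren's bound, which is a standard way to count patterns in learning theory \citep{goldberg1995}.

\begin{Lemma}\label{lem:correlation}
Let $J=4m^2$ and let $\phi(a,y)$ take values in $\{0,1\}$. Suppose that, for any treatment vectors $a^1,\ldots,a^J$, the vector $\{\phi(a^j,y)\}_{j\in[J]}$ takes at most $M$ values as $y$ varies. Then
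\[
|\E\{S\phi(A,Y)\}|\le c_0^{-1}\big\{1+\sqrt{2\log(2M)}\big\}.
\]
\end{Lemma}

\begin{proof}
We first remove the dependence between $A$ and $Y$. Generate the pairs independently as follows. With probability $4c_0$, put $t$ in a set $U$ and draw $(A_t,Y_t)$ uniformly from $\{0,1\}^2$. Otherwise draw it from $(P_t-c_0)/(1-4c_0)$. This gives the correct law.

Write $\sigma_t=2A_t-1$ and $\sigma_t'=2Y_t-1$, and let $\nabla_t$ act on the $t$th pair. Conditioning on all the other pairs gives
\[
\E(s_t\phi)=i_t\,\E\nabla_t\phi,\qquad \E\big[\ind\{t\in U\}\sigma_t\sigma_t'\phi\big]=c_0\,\E\nabla_t\phi .
\]
Thus $c_0\E(S\phi)=\E(\phi\sum_{t\in U}i_t\sigma_t\sigma_t')$.

From now on, condition on $U$ and on the pairs outside $U$. Then $\sigma_U$ and $\sigma_U'$ are independent uniform sign vectors. The quantity to be bounded is $\E\{v(Y)\trans w\}$, where
\[
v(y)\equiv\E\{\phi(A,y)\sigma_U\},\qquad w\equiv(i_t\sigma_t')_{t\in U}.
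\]
By Bessel's inequality, $\|v(y)\|_2\le1$.

Take independent copies $A^1,\ldots,A^J$ of $A$, with sign vectors $\sigma^j$, and let $\wh v(y)\equiv J^{-1}\sum_j\phi(A^j,y)\sigma_U^j$. For each $y$ we have $\E\|\wh v(y)-v(y)\|_2^2\le2m/J=1/(2m)$. We can therefore fix values of the copies for which $\E\|\wh v(Y)-v(Y)\|_2^2\le1/(2m)$. This bound still holds after we project $\wh v$ onto the unit ball. By hypothesis, $\wh v$ takes at most $M$ values.

For any fixed $v$ in the unit ball, $v\trans w$ is sub-Gaussian with variance proxy at most one. The maximal inequality then gives $\E|\wh v(Y)\trans w|\le\sqrt{2\log(2M)}$. Finally $\|w\|_2\le\sqrt{2m}$, so $\E|\{\wh v(Y)-v(Y)\}\trans w|\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Let $G\equiv\alpha(A)+\lfloor\beta\trans Y\rfloor-h_A(Y)$. By \eqref{eqn:decomposition}, $A\trans Y-h_A(Y)$ differs from $S+G$ by at most one.

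Fix $u\in\real$ and consider $\phi=\ind\{G<u\}$. The integer $\lfloor\beta\trans y\rfloor$ takes at most $2m+1$ values. On the set of $y$ where it has a given value, $\phi(a,y)$ indicates that $h_a(y)$ exceeds a constant depending on $a$. It thus has the form $\ind\{q_a(Z\trans y)>0\}$ with $q_a$ of degree at most $k$. By Warren's bound, Lemma~\ref{lem:correlation} applies with $M=(2m+1)(16ekm^2)^r$. Hence
\[
|\E(S\,\ind\{G<u\})|\le C\sqrt{r\log(2mk)}\quad\text{for all }u .
\]
Let $\bar G$ be $G$ clipped to $[-L/2,L/2]$. Since $\bar G=L/2-\int_{-L/2}^{L/2}\ind\{G<u\}\,du$ and $\E S=0$, we get $|\E(S\bar G)|\le CL\sqrt{r\log(2mk)}$.

If $|S|\le L/2$, then $|S+\bar G|\le\min(|S+G|,L)$. If $|S|>L/2$, then $(S+\bar G)^2\le4S^2\le16S^4/L^2$. Also, $x\mapsto\min(x^2,L^2)$ is $2L$-Lipschitz. Therefore
\begin{align*}
\E\min\big[\{A\trans Y-h_A(Y)\}^2,L^2\big]&\ge\E(S+\bar G)^2-16\,\E S^4/L^2-2L\\
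&\ge\E S^2-2|\E(S\bar G)|-16\,\E S^4/L^2-2L,
\end{align*}
and \eqref{eqn:Smoments} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:score}}

Apply Lemma~\ref{lem:taylor} to $Q=P_{\theta,\xi}$. By \eqref{eqn:constraints}, $\sum_yf_\theta(a,y)\wt Q(a,y)=0$ for each $a$, which gives \eqref{eqn:bias}.

For \eqref{eqn:efficiency}, by the minimax theorem it is enough to show the following. For every prior $\nu$ on $\Xi$, with mixture $Q$,
\begin{equation}\label{eqn:goal}
\max_{f\in\mathcal{F}_\theta}\E_Q(2fA\trans Y-f^2)\ge\int\cI(\theta,\xi)\,d\nu-C\mathcal{E}-Ce^{-k}L(L+m).
\end{equation}
Replacing $Q$ by the measure $\wt Q$ of Lemma~\ref{lem:taylor} changes the objective by at most $Ce^{-k}L(L+m)$. The constraints \eqref{eqn:constraints} can be written as
\[
\sum_y\wt Q(a,y)f(a,y)\frac{q(Z\trans y)}{F_a(Z\trans y)}=0 .
\]
We now have a feasible concave quadratic program with linear constraints, so strong duality holds and multipliers exist. That is, there are polynomials $q_a$ of degree at most $k$ such that, with $h_a(y)\equiv q_a(Z\trans y)/F_a(Z\trans y)$, the maximum equals
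\[
\sum_{a,y}\wt Q(a,y)\max_{|f|\le L}\big[2f\{a\trans y-h_a(y)\}-f^2\big].
\]
The inner maximum is at least $\min[\{a\trans y-h_a(y)\}^2,L^2]$. Since $F_a(Z\trans y)>0$, the set $\{h_a>u\}$ equals $\{q_a-uF_a>0\}$. So each $h_a$ has level degree at most $k$.

Now replace $\wt Q$ by $Q$, at a cost of at most $e^{-k}L^2$. Apply Proposition~\ref{prop:key} to the same family $(h_a)$ for each $\xi$, and average over $\nu$. This proves \eqref{eqn:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:separation}}

Let $Q_0,Q_1$ be mixtures at $\theta_0,\theta_1$, with polynomials $F_{0,a},F_{1,a}$ from Lemma~\ref{lem:taylor}. Put
\[
h_a(y)\equiv\frac1\delta\log\frac{F_{0,a}(Z\trans y)}{F_{1,a}(Z\trans y)},\qquad W(a,y)\equiv a\trans y-h_a(y).
\]
Since $\{h_a>u\}=\{F_{0,a}-e^{\delta u}F_{1,a}>0\}$, each $h_a$ has level degree at most $k$. Moreover $|\log(Q_1/Q_0)-\delta W|\le3e^{-k}$. Using $|e^x-1|\ge\min(1,|x|)/2$, we obtain
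\begin{equation}\label{eqn:TV}
\TV(Q_0,Q_1)\ge\tfrac14\,\E_{Q_0}\min\big\{1,(\delta|W|-3e^{-k})_+\big\}.
\end{equation}

(i) Here $\cI(\theta_0,\xi)\ge c_0m/4$. Choose $L$ to be a large constant times $\sqrt m$, and then take $r\log(2mk)/m$ small enough. Proposition~\ref{prop:key} gives $\E_{Q_0}\min(W^2,L^2)\ge c_0m/8$. Hence $Q_0(W^2\ge c_0m/16)\ge c$, and the claim follows from \eqref{eqn:TV} and $\delta\ge Ce^{-k}$.

(ii) Suppose that $|W|<1/2$ everywhere. If $a$ is the $t$th unit vector, then $y_t=\ind\{h_a(y)>1/2\}$ for every $y$. So $m$ polynomials of degree at most $k$ on $\real^r$ realize all $2^m$ patterns. Warren's bound gives $2^m\le(4ekm/r)^r$, contrary to the hypothesis. Thus $|W(a,y)|\ge1/2$ at some point. That point has $Q_0(a,y)\ge c_0^m$, and the claim follows from \eqref{eqn:TV} and $Ce^{-k}\le\delta\le2B$. \qed

\subsection{Proof of Proposition~\ref{prop:pilot}}

Choose $\theta_*\in\mathcal{G}$ within $n^{-3}$ of $\theta$. Replacing $\theta$ by $\theta_*$ changes the law of the data by at most $n^{-2}$ in total variation. Under $\theta_*$, by \eqref{eqn:test} and Hoeffding's inequality, $\theta_*$ loses a given comparison with probability at most $n^{-10}$. It takes part in at most $Cn^3$ comparisons. If it loses none, every grid point at distance at least $\delta$ from it has lost one, so $|\wt\theta-\theta_*|<\delta$. \qed

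\subsection{Proof of Theorem~\ref{thm:main}}

We have $n/2\le Nm\le n$, $e^{-k}\le n^{-10}$ and $r\log(2mk)\le C\rho m$. By the choice of $\rho_0$ and $n_0$, we have $r\le m$, and $\lambda$ exceeds any required constant. Since $\sqrt\rho\le\lambda^{-3}$, also $\mathcal{E}\le Cm/\lambda^2$. Put
\[
\tau\equiv\lambda^6\log(n)/\sqrt N .
\]
For $n\ge n_0$, we have $\tau\le\log^2(n)/\sqrt N$ and $\tau\le1/\lambda$.

\emph{Step 1: the preliminary estimator.} Let $\Delta\equiv\theta-\wt\theta$. By Propositions~\ref{prop:separation}(i) and \ref{prop:pilot}, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eqn:Delta}
m\Delta^2\le C\lambda\log(n)/N .
\end{equation}
The complementary event contributes $\mathcal{O}(n^{-2})$ to each of the three claims. We therefore condition on the first $N_0$ strata and assume \eqref{eqn:Delta}. All sums below run over $b>N_0$. The pairs $(f_b,R_b)$ are independent, and $|f_b|\le L$.

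Given the data, $R_b$ is a sum of at most $2m$ independent centered terms, each with range at most $\lambda$. So, under any parameter value,
\begin{equation}\label{eqn:subG}
\E R_b=0,\qquad \E e^{xR_b}\le\exp(x^2\lambda^2m/4)\quad\text{for all }x\in\real .
\end{equation}

\emph{Step 2: the mean.} Let $X_b\equiv f_b(1-\Delta R_b)$. Condition on the $H_{bt}$, the treatments and the held-out responses of stratum $b$. Reweighting by $e^{-\Delta R_b}$ then turns the law of the other responses under $\theta$ into their law under $\wt\theta$. Hence \eqref{eqn:bias} gives
\[
|\E(f_be^{-\Delta R_b})|\le Le^{-k}\,\E e^{-\Delta R_b}.
\]
Since $e^{-x}-1+x\ge0$, it follows from \eqref{eqn:Delta} and \eqref{eqn:subG} that
\begin{equation}\label{eqn:mean}
|\E X_b|\le Le^{-k}\,\E e^{-\Delta R_b}+L(\E e^{-\Delta R_b}-1)\le C\lambda^4\sqrt m\,\log(n)/N .
\end{equation}

\emph{Step 3: slope and variance.} Let $D\equiv\E\wh D$ and $V\equiv\E\wh V$. First suppose that the remaining strata were generated at $\wt\theta$. Given the $H_{bt}$, the held-out part of $R_b$ is independent of $f_b$ and bounded by $2\lambda m$. By \eqref{eqn:bias}, it contributes at most $2\lambda mLe^{-k}$ to $|\E(f_bR_b)|$. Apply \eqref{eqn:efficiency} to the retained units and average over the $H_{bt}$. This gives
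\[
\E_{\wt\theta}(2f_bR_b-f_b^2)\ge(1-1/\lambda)\,\cI(\wt\theta,\xi_b)-Cm/\lambda^2 .
\]

Now pass from $\wt\theta$ to $\theta$. The $\chi^2$ divergence between the two laws of a stratum is at most $Cm\Delta^2$. The $L_2$ norm of $2f_bR_b-f_b^2$ is at most $C\lambda^2m$. By the Cauchy--Schwarz inequality, the expectation changes by at most $C\lambda^2m^{3/2}|\Delta|\le Cm\tau$. The quantity $\cI(\cdot,\xi_b)$ changes by at most $Cm|\Delta|$. The first $N_0$ strata contribute at most $Cn/\lambda$ to $\cI_n$. Summing over strata,
\begin{equation}\label{eqn:DV}
2D-V\ge(1-C/\lambda)\,\cI_n\ge cn .
\end{equation}
In particular $D\ge cn$. By \eqref{eqn:subG} and the Cauchy--Schwarz inequality, $D\le C\lambda\sqrt{nV}$, so $V\ge cn/\lambda^2$.

\emph{Step 4: concentration.} The variables $f_bR_b$ and $f_b^2$ have sub-Gaussian norm at most $C\lambda^2m$, and $X_b$ has sub-Gaussian norm at most $C\lambda\sqrt m$. Together with \eqref{eqn:mean}, this gives an event $\Omega$ of probability at least $1-Cn^{-2}$ on which
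\[
|\wh D/D-1|+|\wh V/V-1|\le C\lambda^4\sqrt{\log(n)/N},\qquad \Big|\sum X_b\Big|\le C\lambda\sqrt{n\log n}.
\]
On $\Omega$ we have $\wh D>0$ and no clipping occurs, so
\begin{equation}\label{eqn:representation}
\wh\theta-\theta=\frac{\sum X_b}{\wh D},\qquad \frac{\wh\theta-\theta}{\wh s}=\frac{\sum X_b}{\wh V^{1/2}} .
\end{equation}
Since $D^2/V\ge2D-V$, inequality \eqref{eqn:DV} now proves \eqref{eqn:se}.

\emph{Step 5: normal approximation.} By \eqref{eqn:subG}, $|\E X_b^2-\E f_b^2|\le C\lambda^3m^{3/2}|\Delta|$. Combining this with \eqref{eqn:Delta}, \eqref{eqn:mean} and $V\ge cn/\lambda^2$, we get
\[
\frac{|\sum\E X_b|}{V^{1/2}}\le C\tau,\qquad \bigg|\frac{\sum\var X_b}{V}-1\bigg|\le C\tau,\qquad \frac{\sum\E|X_b|^3}{V^{3/2}}\le\frac{C\lambda^6}{\sqrt N}\le C\tau .
\]
By the Berry--Esseen theorem, the distribution function of $\sum X_b/V^{1/2}$ is within $C\tau$ of $\Phi$. On $\Omega$, replacing $V$ by $\wh V$ rescales this statistic by a factor within $C\tau$ of one. Since $\sup_x|\Phi\{x(1+u)\}-\Phi(x)|\le C|u|$ for $|u|\le1/2$, this proves \eqref{eqn:BE}.

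\emph{Step 6: bias.} We have $\E(\sum X_b)^2\le C\lambda^2n$. On $\Omega$, by \eqref{eqn:representation},
\[
\Big|\wh\theta-\theta-\sum X_b/D\Big|\le C\lambda^4\sqrt{\log(n)/N}\ \Big|\sum X_b\Big|\Big/n ,
\]
and the right side has expectation at most $C\tau/\sqrt n$. Outside $\Omega$, the left side contributes at most $Cn^{-2}+C\lambda n^{-3/2}$ to the expectation, because $\wh\theta$ is bounded and by the Cauchy--Schwarz inequality. Finally $|\sum\E X_b|/D\le C\tau/\sqrt n$ by \eqref{eqn:mean}. These bounds prove \eqref{eqn:finalbias}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

A stratum with at least $m$ units can be split into pieces with sizes in $[m,2m]$. Model \eqref{eqn:model} holds with these pieces as strata.

(i) Let $\bar m\equiv n/N$, so that $\bar m/(r\log\log n)\to\infty$. Take
\[
m\equiv\big\lfloor\min\{r\log n,\ (\bar m\,r\log\log n)^{1/2}\}\big\rfloor .
\]
Discard the strata with fewer than $m$ units. This removes at most $Nm=o(n)$ units and multiplies $\cI_n$ by $1-o(1)$. Split the others. Then $\rho\to0$, and there are at least $cn/\log^{K+1}n$ pieces. Theorem~\ref{thm:main} gives all the claims.

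(ii) Split the sample with $m\equiv\lfloor n/(2\log^5n)\rfloor$. There are at least $\log^5n$ pieces, and $\rho\le Cp\log^6(n)/n\to0$. Apply Theorem~\ref{thm:main}. \qed

\subsection{Designs with indistinguishable parameters}

The idea of the next lemma is that a law in the interior of a convex hull stays inside it when $\theta$ moves slightly. It goes back at least to \citet{chamberlain2010}. We choose covariates for which the allowed movement can be quantified.

\begin{Lemma}\label{lem:nonid}
Consider a group of $d$ units with a scalar covariate and its own coefficient $\gamma$. In each of the following cases there are covariates in $(0,1]$, and priors on the nuisance parameters indexed by $\theta$, such that the mixture law of the data is the same for all $\theta$ with $|\theta-B/2|\le\delta$. The priors have $\gamma\in[0,B]$.
\begin{enumerate}
\item[(a)] The $\pi_t\in[\kappa,1-\kappa]$ are nuisance parameters, and $\delta=\exp(-Cd2^d)$.
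\item[(b)] All $\pi_t=1/2$, and $\delta=\exp(-Cd3^d)$.
\item[(c)] The number $d$ is even, a fixed half of the units is treated, and $\delta=\exp(-Cd^2\log d)$. In this case the covariate is constant in each half, and the ratio of its two values lies in $[2/3,3/2]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $\theta_0=B/2$ and restrict $\theta$ to $[B/4,B]$. For an integer $M\ge\max(2,d)$ and $j\in[M]$, let $\gamma_j\equiv Bj/M$ and $x_j\equiv e^{\gamma_j/M}$. Let $\mathsf W$ be the Vandermonde matrix with entries $x_j^s$, with rows $s=0,\ldots,M-1$ and columns $j\in[M]$. The rows of $\mathsf W^{-1}$ are the coefficient vectors of the Lagrange polynomials. Since $|x_i-x_j|\ge B/M^2$ for $i\ne j$,
\[
\|\mathsf W^{-1}\|\le\max_j\prod_{i\ne j}\frac{1+x_i}{|x_i-x_j|}\le e^{CM\log M}.
\]

In each case we shall exhibit matrices $\mathsf V_\theta=\mathsf U_\theta\mathsf W\mathsf D_\theta$ with three properties. The entries of $\mathsf V_\theta$ are $d$-Lipschitz in $\theta$. The factors $\mathsf U_\theta$ and $\mathsf D_\theta$ have right inverses of norm at most $C^d$. Finally, a fixed linear combination of the rows of $\mathsf V_\theta$ is the vector of ones.

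Then $\mathsf V_\theta$ has a right inverse $\mathsf V_\theta^+$ of norm at most $e^{CM\log M}$. With $\nu_0$ the uniform distribution on $[M]$, define $\nu_\theta\equiv\nu_0+\mathsf V_\theta^+(\mathsf V_{\theta_0}-\mathsf V_\theta)\nu_0$. It satisfies
\begin{equation}\label{eqn:match}
\mathsf V_\theta\nu_\theta=\mathsf V_{\theta_0}\nu_0,\qquad\|\nu_\theta-\nu_0\|_\infty\le e^{CM\log M}|\theta-\theta_0| .
\end{equation}
By the third property, the entries of $\nu_\theta$ sum to one. So $\nu_\theta$ is a prior on $\{\gamma_j\}$ when $|\theta-\theta_0|\le e^{-CM\log M}$ for a larger constant $C$.

(a) Take $M=2^d$ and $z_t=2^{t-1}/M$. For each treatment vector $a$, let $\mathsf V_\theta$ have entries
\[
\Pr\nolimits_{\theta,\gamma_j}(Y=y\mid A=a)=e^{\theta a\trans y}\,x_j^{s(y)}\prod_t(1+e^{\theta a_t+z_t\gamma_j})^{-1},\qquad s(y)\equiv\sum_t2^{t-1}y_t .
\]
The map $s$ is a bijection onto $\{0,\ldots,M-1\}$. So this matrix has the required form, with diagonal factors and columns summing to one. Call the resulting priors $\nu_{\theta,a}$.

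We realize their dependence on $a$ through $\pi$. Define weights $\omega(j,\pi)$ for $\pi\in\{\kappa,1-\kappa\}^d$ by
\[
\sum_\pi\omega(j,\pi)\Pr\nolimits_\pi(A=a)=2^{-d}\nu_{\theta,a}(j)\quad\text{for all }a\text{ and }j .
\]
The matrix of this system is the $d$th tensor power of a doubly stochastic $2\times2$ matrix. Its inverse fixes constant vectors and has norm $(1-2\kappa)^{-d}$. By \eqref{eqn:match}, $\omega\ge0$ when $|\theta-\theta_0|\le\exp(-Cd2^d)$. Summing over $a$ and $j$ shows that $\omega$ has total mass one. Under this prior, $(a,y)$ has probability $2^{-d}(\mathsf V_\theta\nu_{\theta,a})(y)$, which does not depend on $\theta$ by \eqref{eqn:match}.

(b) Take $M=3^d$ and $z_t=3^{t-1}/M$. Let the $j$th column of $\mathsf V_\theta$ be
\[
\bigotimes_{t=1}^d\big(1,\ g(z_t\gamma_j),\ g(\theta+z_t\gamma_j)\big)\trans .
\]
Its first entry is one, and the law of $(A,Y)$ at $(\theta,\gamma_j)$ is a fixed linear function of it. With $x=e^{z_t\gamma_j}$ and $\psi=e^\theta$, the $t$th factor equals
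\[
\frac{1}{(1+x)(1+\psi x)}\begin{pmatrix}1&1+\psi&\psi\\0&1&\psi\\0&\psi&\psi\end{pmatrix}\begin{pmatrix}1\\x\\x^2\end{pmatrix}.
\]
The $3\times3$ matrix has determinant $\psi(1-\psi)$, which is bounded away from zero. By ternary expansion, the tensor product of the vectors $(1,x,x^2)\trans$ is the $j$th column of $\mathsf W$. So $\mathsf V_\theta$ has the required form, and \eqref{eqn:match} gives the claim.

(c) Write $d=2h$ and take $M=h(2h+3)+1$. Let $z_t=(h+1)/M$ for untreated units and $z_t=(h+2)/M$ for treated units. The numbers $s_0,s_1\in\{0,\ldots,h\}$ of successes in the two halves are sufficient. Let the columns of $\mathsf V_\theta$ list their joint probabilities, which are
\[
\binom h{s_0}\binom h{s_1}e^{\theta s_1}\,x_j^{(h+1)s_0+(h+2)s_1}\prod_t(1+e^{\theta a_t+z_t\gamma_j})^{-1}.
\]
The exponents of $x_j$ are less than $M$, and reduction modulo $h+1$ shows that they are distinct. So $\mathsf U_\theta$ selects and rescales distinct rows of $\mathsf W$, and \eqref{eqn:match} again applies.
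\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

The bound $cn^{-1/2}$ is the usual two-point bound with all $\gamma_b=0$. For the other lower bound, divide each stratum into $r$ groups of size at most $\lceil\ell\rceil$. Let the $j$th covariate vanish outside the $j$th group, and take the values from Lemma~\ref{lem:nonid}(a) inside it. Draw the nuisance parameters of all groups independently from the priors in that lemma. The whole sample then has the same law at $\theta=B/2$ and at $\theta=B/2+\delta$, where $\delta=\exp(-C\ell2^\ell)$. Every estimator thus has maximal risk at least $\delta/2$, which proves \eqref{eqn:lower}.

For \eqref{eqn:upper}, take $k=\lfloor2^\ell/(12\ell)\rfloor$. The condition $2^\ell\ge C\ell m$ ensures that $k\ge\max(1,41Bm)$. Since $4e<12$, Proposition~\ref{prop:separation}(ii) applies. Run Algorithm~\ref{algo:pilot} on all $N=n/m$ strata with
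\[
\delta=Ce^{-k}+c^{-m}\sqrt{20\log(n)/N}.
\]
Proposition~\ref{prop:pilot} gives $\E|\wt\theta-\theta|\le\delta+Cn^{-2}$, which implies \eqref{eqn:upper}.

Now let $m=o(\log n)$, so that $C^m=n^{o(1)}$. If $\ell\ge(1+\epsilon)\log_2\log n$, then $2^\ell/(\ell\log n)\to\infty$, so \eqref{eqn:upper} applies and its right side is $n^{-1/2+o(1)}$. If $\ell\le(1-\epsilon)\log_2\log n$, then $\ell2^\ell=o(\log n)$. Together with \eqref{eqn:lower} and $\cR\le B$, these facts prove the last statement. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}

(i) Repeat the proof of \eqref{eqn:lower} with Lemma~\ref{lem:nonid}(b).

(ii) Here constants may also depend on $K$. Let $d\equiv\min\{\lfloor\ell\rfloor,\lfloor\frac12\log_3\log n\rfloor\}$. In each stratum, use $\lfloor r/2\rfloor$ covariates for as many groups of size $d$, as in Lemma~\ref{lem:nonid}(b). These groups contain between $cn$ and $n/2$ units in total. Let one further covariate be the indicator of the other units, and set any remaining covariates to zero. Give this indicator the same coefficient $\mu$ in every stratum.

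The $n'\ge n/2$ other units form an i.i.d.\ sample from one $2\times2$ table with parameters $(\theta,\mu)$. The efficient information for $\theta$ in this table is $n'i(\theta,\mu)$, with $i$ as in \eqref{eqn:information}. Because the grouped units also count in $\cI_n$, we have $\cI_n\ge(1+c)\,n'i(B/2,0)$ for large $n$, whenever $|\theta-B/2|+|\mu|\le n^{-1/4}$.

Since $d3^d=o(\log n)$, Lemma~\ref{lem:nonid}(b) makes the mixture law of the grouped data free of $(\theta,\mu)$ on this neighborhood. Under these mixtures, $\wh\theta$ is a randomized estimator based on the single table. The local asymptotic minimax theorem \citep[Theorem~8.11]{vaart1998} says that its limiting maximal risk on the neighborhood, for any bowl-shaped loss, is at least that of the efficient normal limit. Take the loss $\ind\{|x|>(1+c)^{-1/2}\}$ for the standardized error $x=\{n'i(B/2,0)\}^{1/2}(\wh\theta-\theta)$. The limit in the statement is then at least $2\Phi\{-(1+c)^{-1/2}\}>2\Phi(-1)$.

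(iii) The risk bound follows as in (i), from Lemma~\ref{lem:nonid}(c) with $d=m$. Let $z_0,z_1$ be the covariate values and $w_0,w_1$ the response variances in the untreated and treated halves of a stratum. Its efficient Fisher information for $\theta$ is
\[
\frac m2\cdot\frac{w_0w_1z_0^2}{w_0z_0^2+w_1z_1^2}\asymp m .
\]
Summing over strata shows that the Cram\'er--Rao bound has order $1/n$. \qed

\end{document}
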